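# On the Size of Weak Coresets for k-Means and k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PTAS of Feldman, Monemizadeh and Sohler rests on a weak coreset. This is a weighted subset $S$ of the input whose candidate centers are the averages of $m=\lceil 2/\epsilon\rceil$ of its own points. The candidates must contain a $(1+\epsilon)$-approximate solution, and $S$ must estimate the cost of every $k$ candidates within a factor $1\pm\epsilon$. Their coreset has $\tilde O(k^2/\epsilon^5)$ points.

We determine how small such a set can be in the worst case, in unrestricted dimension. For k-means the answer is $\Theta(k\log k/\epsilon^3)$, up to constant factors, whenever $\epsilon^{-2}\log^2(1/\epsilon)\le k\le 2^{1/\epsilon}$. For k-median it is $\tilde\Theta(k/\epsilon^{5/2})$ whenever $k\ge\epsilon^{-3/2}$, which improves the known upper bound $\tilde O(k/\epsilon^3)$. More generally, we find the size up to polylogarithmic factors for every $m\ge2/\epsilon$ and every $k\ge\epsilon^{-\delta}$, where $\delta>0$ is any constant.

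**Keywords:** k-means, k-median, weak coresets, centroid sets, lower bounds

## 1. INTRODUCTION

In k-median ($z=1$) and k-means ($z=2$) clustering we choose $k$ centers for a point set $P\subseteq\mathbb R^d$ so as to minimize the sum of the $z$-th powers of the distances to the nearest center. A *strong* coreset is a weighted subset of $P$ that approximates this cost for every choice of centers.

Feldman, Monemizadeh and Sohler [7] noticed that an approximation scheme needs less. It suffices to approximate the cost of centers that are averages of $2/\epsilon$ coreset points, provided that these averages contain a good solution. They constructed such *weak* coresets of size $\tilde O(k^2/\epsilon^5)$ for k-means, and remarked that their method extends to k-median. Here tildes hide factors polylogarithmic in $k/\epsilon$. Later work reduced the size to $\tilde O(k/\epsilon^3)$ for both objectives [6, 5]; see also the survey [16].

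The optimal size of strong coresets is now known to be

$$\tilde\Theta\big(k\epsilon^{-2}\min\{k^{z/(z+2)},\epsilon^{-z}\}\big).\tag{1}$$

The upper bounds are from [3, 4, 9] and the lower bounds from [9, 8, 18]. These lower bounds do not apply to weak coresets. They place centers in directions that expose the discarded points, whereas a weak coreset is tested only inside the convex hull of the points it keeps.

**Our results.**
Let $W_z(k,\epsilon,m)$ be the worst-case size of a smallest weak coreset whose candidates are the averages of $m\ge 2/\epsilon$ coreset points. As in [7], the coreset is a subset of the input. Put

$$\Lambda=\min\big\{\sqrt{m\log k},\ k^{1/(z+2)},\ 1/\epsilon\big\}.\tag{2}$$

For every fixed $\delta>0$ and all $k\ge\epsilon^{-\delta}$ we prove $W_z=\Omega(k\Lambda^z/\epsilon^2)$ (Theorem 5). This is tight up to polylogarithmic factors (Theorem 9). For the value $m=\lceil2/\epsilon\rceil$ of [7] we obtain the following.

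- For k-means the size is $\Theta(k\log k/\epsilon^3)$ when $\epsilon^{-2}\log^2(1/\epsilon)\le k\le2^{1/\epsilon}$. In this range a union bound over all candidates is optimal, including its logarithm.
- For k-median the size is $\tilde\Theta(k/\epsilon^{5/2})$ when $k\ge\epsilon^{-3/2}$. For $k\ge\epsilon^{-3}$, both the union bound and strong coresets lose a factor of about $\epsilon^{-1/2}$.
- For $\epsilon^{-\delta}\le k\le\epsilon^{-(z+2)/2}$, weak coresets are as large as strong ones, up to polylogarithmic factors.

For smaller $k$ our results are less complete. For k-means with any $k\ge4$, and inputs that may repeat points, we match the upper bound to within a factor $\epsilon^{-\gamma}$, for every fixed $\gamma>0$, and polylogarithmic factors. We do not treat k-median in this range.

**Our techniques.**
The main idea is to turn the two requirements on a weak coreset against each other. Because the candidates must contain a good solution, we can force the coreset to keep $O(k)$ points of our choice, called anchors. It must then be accurate for all averages of anchors. We let the anchors form a dictionary in which one entry encodes $\Theta(\log k)$ signs, so one candidate can encode $\Theta(m\log k)$ signs.

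We use these signs to query separated copies of a pattern of small clusters. That layout, in which a center carries one sign for each cluster, is due to Huang, Li and Wu [9]. Replacing its points by cells whose errors add up is from [8, 18], and subtracting the errors of two queries appears in [8]. Our cells are complete multipartite hypergraphs, which lose no logarithmic factor.

The upper bounds use the two-point sampling scheme of [8, 18]. For k-means the argument is that of [8], and we include it to get the exact logarithm. For k-median we use a union bound for clusters far from the query and chaining, in the manner of [3, 4], for the others. Balancing the two gives the exponent $5/2$.

**Other related work.**
The term $2^{\tilde O(k/\epsilon)}$ in the running time of [7] is nearly optimal under complexity hypotheses [2, 13]. Our bounds concern the coreset size and are unconditional. Other relaxations of strong coresets, some also called weak, are studied in [12, 17]. Our lower bounds are not claimed for those definitions.

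## 2. PRELIMINARIES

Throughout, $z\in\{1,2\}$, $0<\epsilon\le1/2$, and $m\ge2/\epsilon$ is an integer. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. For a finite set $Q$ with weights $w_q>0$, let $\mathrm{cost}(Q,K)=\sum_{q\in Q}w_q\,\mathrm{dist}(q,K)^z$. Let $\mathrm{OPT}(Q,k)$ be its minimum over $|K|\le k$. Inputs are finite multisets of points of unit weight. We write

$$T_m(S)=\{(s_1+\dots+s_m)/m:\ s_1,\dots,s_m\in S\}.$$

**Definition 1 (Weak coreset [7]).** *A weighted set $S\subseteq P$ is a weak $(k,\epsilon,m)$-coreset of $P$ if*

*(W1) some $K\subseteq T_m(S)$ with $|K|\le k$ has $\mathrm{cost}(P,K)\le(1+\epsilon)\mathrm{OPT}(P,k)$, and*

*(W2) every $K\subseteq T_m(S)$ with $1\le|K|\le k$ has $|\mathrm{cost}(S,K)-\mathrm{cost}(P,K)|\le\epsilon\,\mathrm{cost}(P,K)$.*

*We let $W_z(k,\epsilon,m)$ be the least number such that every input, in every dimension, has a weak $(k,\epsilon,m)$-coreset with at most that many points.*

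This is Definition 3 of [7] with the candidate set of its Theorem 9. Some rule for the candidates is needed, since otherwise one could simply take an optimal solution. In [7] only sets with $|K|=k$ are considered. Our lower bounds use (W2) only for such sets. We put $w_p=0$ for $p\in P\setminus S$.

The next lemma is due to Inaba, Katoh and Imai [11] for $z=2$. For $z=1$ their argument works with the weights of Weiszfeld's iteration.

**LEMMA 2.** *Every weighted set $Q$ has a point $c\in T_m(Q)$ with $\mathrm{cost}(Q,c)\le(1+1/m)\mathrm{OPT}(Q,1)$.*

*Proof.* Move an optimal center to the origin. Let $c$ be the average of $m$ independent samples from $Q$.

For $z=2$, sample proportionally to $w_q$. Then $\mathbf E c=0$ and $\sum_qw_q\,\mathbf E\|c\|^2=\mathrm{OPT}(Q,1)/m$, which is the expected excess cost.

For $z=1$ we may assume $0\notin Q$. Sample proportionally to $w_q/\|q\|$, and let $Z=\sum_qw_q/\|q\|$. Optimality of the origin gives $\mathbf Ec=0$, so $\mathbf E\|c\|^2=\mathrm{OPT}(Q,1)/(mZ)$. Also

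$$\mathbf E\|q-c\|\le(\|q\|^2+\mathbf E\|c\|^2)^{1/2}\le\|q\|+\mathbf E\|c\|^2/(2\|q\|).$$

Multiply by $w_q$ and sum. □

We use the following published results.

- *Strong coresets* [3, 4, 9]. Every input has a weighted subset whose size is bounded by (1) and that preserves the cost of every set of at most $k$ centers within $1\pm\epsilon$.
- *Bonami's lemma* [15]. A polynomial $\psi$ of degree at most $D$ in independent uniform signs has $\mathbf E\psi^4\le9^D(\mathbf E\psi^2)^2$. By Hölder's inequality, $\mathbf E|\psi|\ge3^{-D}(\mathbf E\psi^2)^{1/2}$.
- *Terminal embeddings* [14]. For $p_1,\dots,p_n\in\mathbb R^d$ and $0<\gamma<1$ there is a map $\phi$ into dimension $O(\gamma^{-2}\log 2n)$ with $\|p_i-c\|\le\|\phi(p_i)-\phi(c)\|\le(1+\gamma)\|p_i-c\|$ for all $i$ and all $c\in\mathbb R^d$.

We also use symmetrization, Dudley's entropy bound, and the inequalities of Hoeffding and McDiarmid [1].

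## 3. THE HARD INSTANCE

Fix $0<\delta\le1$ and let $k\ge\epsilon^{-\delta}$. Put $r=1+\lceil4/\delta\rceil$ and $c=1/(100r6^r)$. By (2) we have $\Lambda\ge\epsilon^{-\delta/4}$, so $1/\epsilon\le\Lambda^{r-1}$. We assume that $\epsilon$ is small in terms of $\delta$, so that $\Lambda$, $k$ and $m$ are large.

Let $L=\lfloor c\Lambda\rfloor$. Then $L\ge c\Lambda/2$, $L^2\ge r$ and $L^3\ge\Lambda^2$. Define

$$M=L^2,\quad t=\Big\lfloor\Big(\frac c{\epsilon L}\Big)^{2/(r-1)}\Big\rfloor,\quad h=\Big\lceil\frac{L^{z+2}}t\Big\rceil,\quad A=\Big\lfloor\frac{ck}{L^{z+2}}\Big\rfloor,\quad G=AL^z.$$

Since $\epsilon L\le c$ and $L^{z+2}\le ck$, we have $t\ge1$ and $A\ge 1$. Also $t\le\Lambda^2\le L^{z+2}$. Therefore

$$2^{1-r}\Big(\frac c{\epsilon L}\Big)^2\le t^{r-1}\le\Big(\frac c{\epsilon L}\Big)^2,\qquad L^{z+2}\le ht\le2L^{z+2},\qquad \frac{ck}2\le GM\le ck.\tag{3}$$

**The pattern.**
Let $U=[h]\times[r]\times[t]$. Take orthonormal vectors $f_j$ for $j\in[M]$ and $e_u$ for $u\in U\cup\{0\}$. The pattern $X$ consists of the points

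$$x=Lf_j+\sum_{i=1}^re_{(\alpha,i,a_i)},\qquad j\in[M],\ \alpha\in[h],\ a\in[t]^r.$$

We write $u\in x$ for the $r$ indices $u=(\alpha,i,a_i)$ that occur in $x$. The $t^r$ points with the same $j$ and $\alpha$ form a *cell*.

We will serve $X$ either by $K_0=\{Lf_j:j\in[M]\}$ or, for a sign matrix $\sigma\in\{\pm1\}^{U\times[M]}$, by

$$K(\sigma)=\Big\{Le_0+\sum_jf_j\Big\}\cup\Big\{Le_u+\sum_j\sigma_{uj}f_j:\ u\in U\Big\}.$$

**The dictionary.**
Let $\ell=\lceil(\log k)/3\rceil$, and split $[M]$ into $\lceil M/\ell\rceil$ blocks of size at most $\ell$. The dictionary $V$ contains $0$, all vectors $Lf_j$, all vectors $Le_u$ with $u\in U\cup\{0\}$, and all signed sums $\sum_{j\in B}\pm f_j$ over a block $B$.

Put $s=\lfloor(m-1)/2\rfloor$. Since $M\le c^2m\log k$, we have $1+\lceil M/\ell\rceil\le2+3c^2m\le s$. After padding with zeros, every point of $K_0$ and of every $K(\sigma)$ is therefore a sum of exactly $s$ elements of $V$.

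Since $M\le c^2k^{2/3}$, $2^\ell\le2k^{1/3}$ and $|U|\le 2rck$, we also have $|V|\le2+(2r+3)ck$.

**The point set.**
Put $k_0=(G-A)M+A(|U|+1)$. By (3), $G\le k_0\le(2r+2)ck$. Hence $k_1=k-k_0-G-2|V|$ is nonnegative.

Take further orthonormal vectors $b_g$ for $g\in[G]$, $b'_v$ for $v\in V$, and $b''_i$ for $i\in[k_1]$. Let $R$ be sufficiently large. The input $P$ consists of the $G$ *copies* $X+Rb_g$ and the following $k-k_0$ *anchors*:

$$\frac m{m-2s}Rb_g\ \ (g\in[G]),\qquad\frac m2v\pm Rb'_v\ \ (v\in V),\qquad Rb''_i\ \ (i\in[k_1]).$$

No point of $P$ is repeated. By (3), the number of points in the copies is

$$G|X|=GM\cdot ht\cdot t^{r-1}=\Omega_\delta(k\Lambda^z/\epsilon^2).\tag{4}$$

## 4. ANALYSIS

**Overview.**
We first show that every weak coreset of $P$ keeps the anchors, and so must be accurate for centers built from $K_0$ and $K(\sigma)$. Next we show that suitable signs detect the missing points of a cell, whatever the weights of its other points. Summing over cells gives the lower bound. Finally, we give a second way to force anchors, which needs only four centers.

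**The coreset contains all anchors.**
A *query* selects $A$ *active* copies. It assigns a set $K_g=K(\sigma^g)$ to each active copy and $K_g=K_0$ to each other copy. Its error is

$$\mathrm{err}=\sum_{g\in[G]}\sum_{x\in X}(1-w_{x+Rb_g})\,\mathrm{dist}(x,K_g)^z.$$

**LEMMA 3.** *If $S$ is a weak $(k,\epsilon,m)$-coreset of $P$, then every query has $|\mathrm{err}|\le\epsilon\sum_g\mathrm{cost}(X,K_g)$.*

*Proof.* We have $m-2s\in\{1,2\}$, so $m/(m-2s)\ge2$. Thus every anchor $p$ has a unit vector $b$, one of $b_g$, $\pm b'_v$ and $b''_i$, such that $\langle p,b\rangle\ge\langle p',b\rangle+R$ for all other $p'\in P$. If $p\notin S$, then every point of the convex hull of $S$ is at distance at least $R$ from $p$.

On the other hand, the anchors and the points $Rb_g$ form a set of at most $k$ centers. So $\mathrm{OPT}(P,k)\le G\cdot\mathrm{cost}(X,0)$, a bound independent of $R$. For large $R$, (W1) forces every anchor into $S$.

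Let $v_1,\dots,v_s\in V$. Take the $2s$ anchors $\frac m2v_i\pm Rb'_{v_i}$, and take the anchor $\frac m{m-2s}Rb_g$ with multiplicity $m-2s$. The average of these $m$ points is $Rb_g+v_1+\dots+v_s$.

Hence the anchors and the sets $K_g+Rb_g$ together form a set $K\subseteq T_m(S)$ of exactly $k$ centers. Anchors cost nothing under $K$. For large $R$, copy $g$ is served by $K_g+Rb_g$. The claim is now (W2) for $K$. □

**Missing points in a cell are detected.**

**LEMMA 4.** *Suppose that at least $\nu$ entries of $y\in\mathbb R^{[t]^r}$ equal 1. For $\sigma\in\{\pm1\}^{[r]\times[t]}$ let*

$$\Psi(\sigma)=\sum_{a\in[t]^r}y_a\prod_{i=1}^r\frac{1-\sigma_{i,a_i}}2 .$$

*Then $\max\Psi-\min\Psi\ge6^{1-r}\,t^{-(r-1)/2}\,\nu$.*

*Proof.* Write $\Psi=\sum_{q\in[t]}\frac{1-\sigma_{1,q}}2\psi_q$, where $\psi_q$ depends only on the signs with $i\ge2$. When those signs are fixed, the maximum and minimum over the remaining signs differ by $\sum_q|\psi_q|$.

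Choose the signs with $i\ge 2$ at random. The polynomial $\psi_q$ has degree at most $r-1$, and its coefficient of $\prod_{i\ge2}\sigma_{i,a_i}$ is $\pm2^{1-r}y_{(q,a_2,\dots,a_r)}$. Let $\nu_q\le t^{r-1}$ be the number of entries with first index $q$ that equal 1. Parseval's identity and Bonami's lemma give

$$\mathbf E|\psi_q|\ge6^{1-r}\sqrt{\nu_q}\ge6^{1-r}t^{-(r-1)/2}\nu_q.$$

Summing over $q$ proves the lemma. □

**The lower bound.**

**THEOREM 5.** *For every $\delta>0$ there is $c_\delta>0$ such that, for $z\in\{1,2\}$, $0<\epsilon\le1/2$, $m\ge2/\epsilon$ and $k\ge\epsilon^{-\delta}$,*

$$W_z(k,\epsilon,m)\ge c_\delta\,\frac k{\epsilon^2}\min\big\{(m\log k)^{z/2},\ k^{z/(z+2)},\ \epsilon^{-z}\big\}.$$

*This holds for inputs without repeated points, and even if the coreset may use negative weights.*

*Proof.* We may assume $\delta\le1$. An input of $k$ affinely independent points shows, by (W1), that $W_z\ge k$. This settles the case where $\epsilon$ is bounded below in terms of $\delta$. Otherwise take the instance of Section 3. By (4), it suffices to rule out a weak coreset $S$ with $|S|\le G|X|/2$.

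Consider $x\in X$ with first index $j$. Its squared distance to $K_0$ is $r$. Its squared distance to the center of $K(\sigma)$ indexed by $u\in U$ is

$$3L^2+r-2L\big(\sigma_{uj}+\mathbf 1[u\in x]\big).$$

Its squared distance to the remaining center is $\Delta=3L^2+r-2L\le4L^2$. So $\mathrm{dist}(x,K(\sigma))^2$ equals $\Delta-2L$ if some $u\in x$ has $\sigma_{uj}=1$, and equals $\Delta$ otherwise. That is,

$$\mathrm{dist}(x,K(\sigma))^z=(\Delta-2L)^{z/2}+\kappa\prod_{u\in x}\frac{1-\sigma_{uj}}2,\tag{5}$$

where $\kappa=\Delta^{z/2}-(\Delta-2L)^{z/2}\ge L^{z-1}/2$.

Every query thus costs at most $(Gr+A(2L)^z)|X|\le(r+4)G|X|$. By Lemma 3, the errors of any two queries differ by at most $2(r+4)\epsilon G|X|$.

Activate the $A$ copies that contain the fewest points of $S$. Together they have at least $A|X|/2$ points of weight zero. By (5), an active cell contributes a constant plus $\kappa\Psi$ to the error, where $\Psi$ is the function of Lemma 4 with $y=1-w$. Different cells depend on disjoint sets of signs. So one query maximizes all these contributions and another minimizes them.

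The inactive copies contribute equally to both queries. By Lemma 4 and (3), the two errors differ by at least

$$\frac{L^{z-1}}2\cdot6^{1-r}\cdot\frac{\epsilon L}c\cdot\frac{A|X|}2=150\,r\,\epsilon\,G|X|.$$

This exceeds $2(r+4)\epsilon G|X|$, a contradiction. □

**Four centers already force almost $\epsilon^{-2}$ points.**
The construction above spends one center on each anchor. When $k$ is small, we instead make the anchors the vertices of a single cluster.

**THEOREM 6.** *For k-means, all $k\ge4$ and all $m\ge2/\epsilon$, we have $W_2(k,\epsilon,m)=\Omega(\epsilon^{-2}/\log^4(1/\epsilon))$. The instance has repeated points.*

*Proof.* We may assume that $\epsilon$ is small. Let $d$ be the largest integer with $2^dd^4\le1/(100\epsilon^2)$, and let $n=2^d$. Put $s=\lfloor m/(8d)\rfloor$, $\lambda=m/s\in[8d,16d]$ and $\nu=\lfloor n/(1024d^3)\rfloor$.

Take orthonormal vectors $e_i,e'_i$ for $i\in[d]$ and $b,b_1,\dots,b_{k-4}$, and let $R$ be sufficiently large. The input has $k-1$ parts, at mutual distance at least $R$:

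- the cube $Y=\{\sum_i\pm e_i\}$;
- the simplex $Z=Rb+\lambda\{0,e_1,\dots,e_d,e'_1,\dots,e'_d\}$, with each vertex repeated $\nu$ times;
- the $k-3$ singletons $-(m-1)Rb$ and $Rb_1,\dots,Rb_{k-4}$.

Let $S$ be a weak coreset. As in Lemma 3, it contains the singletons. We claim that it contains every vertex of $Z$.

We have $\mathrm{OPT}(Y,1)=nd$, $\mathrm{OPT}(Y,2)\le n(d-1)$ and $\mathrm{cost}(Z,Rb)=2d\nu\lambda^2\le n/2$. Hence

$$\mathrm{OPT}(P,k)\le\mathrm{OPT}(Y,2)+\mathrm{OPT}(Z,1)\le n(d-1/2),$$

and the solution given by (W1) costs less than $nd$. None of its centers can serve two parts, and $Y$ needs two centers. So $Z$ is served by a single center $c$, and the centroid $\mu$ of $Z$ satisfies

$$\nu(2d+1)\|c-\mu\|^2\le\epsilon nd.\tag{6}$$

An average of $m$ input points that uses a point outside $Z$ has $b$-coordinate at most $R-R/m$. For large $R$ it follows that $c$ lies in the convex hull of $S\cap Z$. Every facet of $Z$ is at distance at least $\lambda/((2d+1)\sqrt{2d})$ from $\mu$. If a vertex were missing, the left side of (6) would be at least $10\nu$, which exceeds $\epsilon nd$ for small $\epsilon$. This proves the claim.

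Next, $T_m(S)$ contains every combination $x$ of the vectors $e_i,e'_i$ with coefficients in $\{0,1,2\}$. For each such basis vector $e$, take $Rb+\lambda e$ with multiplicity $s\langle x,e\rangle$. This uses at most $m/2$ points. Add $-(m-1)Rb$ once, and fill up to $m$ points with $Rb$. The average is $x$.

For nonempty $I\subseteq[d]$ and $0\le j\le d$, apply (W2) to the singletons, the point $Rb$, and the two centers $\sum_{i\in I}(e_i+e'_i)$ and $2\sum_{i\le j}e'_i$. A point $p\in Y$ pays $d+4\min\{\theta_I(p),j\}$, where $\theta_I(p)=|\{i\in I:p_i=-1\}|$. The total cost is at most $6dn$.

Put $y_p=1-w_p$. Subtracting the errors for $j$ and $j-1$ gives

$$\Big|\sum_{p\in Y}y_p\mathbf 1[\theta_I(p)\ge j]\Big|\le3\epsilon dn\qquad(1\le j\le d).$$

Since $(-1)^\theta-1=2\sum_{j=1}^d(-1)^j\mathbf 1[\theta\ge j]$ for $0\le\theta\le d$, we obtain

$$\Big|\sum_{p\in Y}y_p\Big(\prod_{i\in I}p_i-1\Big)\Big|\le6\epsilon d^2n.$$

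This also holds for $I=\emptyset$. Define $y'$ by subtracting $\sum_py_p$ from the entry of $y$ at the all-ones point. The last sum equals $\sum_py'_p\prod_{i\in I}p_i$. Averaging its square over $I$, Parseval's identity gives

$$n-1-|S|\le\sum_p(y'_p)^2\le36\epsilon^2d^4n^2\le0.36n.$$

Thus $|S|=\Omega(n)=\Omega(\epsilon^{-2}/\log^4(1/\epsilon))$. □

## 5. A MATCHING CORESET

**The construction.**
Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. First replace $P$ by a strong coreset $Q\subseteq P$ of accuracy $\eta$ and size $(k/\epsilon)^{O(1)}$. Then sample from $Q$ as in [8, 18].

Take a constant factor approximation for $Q$, with centers $a_j$ and clusters $Q_j$. Let $\Phi_j=\mathrm{cost}(Q_j,a_j)$ and $\Phi=\sum_j\Phi_j$. A nonempty cluster of cost zero is a single point, which we keep exactly and ignore below.

For a parameter $N\ge k$, put $\tau=\Phi/N$, $n_j=\lceil\Phi_j/\tau\rceil$ and $\omega_j=w(Q_j)/n_j$. Consider the polytope of nonnegative weightings $u$ of $Q_j$ with

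$$\sum_qu_q=\omega_j,\qquad\sum_qu_q\,\mathrm{dist}(q,a_j)^z=\Phi_j/n_j.$$

Its vertices have at most two nonzero entries. It contains $w/n_j$, which is therefore the mean of a distribution on its vertices. Draw $n_j$ vertices from this distribution, with all draws independent. The coreset $S$ is the sum of the draws over all clusters. There are at most $2N$ draws, and $|S|=O(N)$.

**Centers from a finite set are approximated.**
We need the following standard kind of chaining estimate; compare [3, 4].

**LEMMA 7.** *For $p_1,\dots,p_n\in\mathbb R^d$, numbers $\beta_i\ge0$ and independent uniform signs $\xi_i$,*

$$\mathbf E\sup_{1\le|K|\le k}\Big|\sum_i\xi_i\min\{1,\beta_i\,\mathrm{dist}(p_i,K)\}\Big|=O\big(\sqrt{kn}\,\log^22n\big).$$

*Proof.* Discard indices with $\beta_i=0$. Fix $0<\gamma<1$ and take a terminal embedding $\phi$ into dimension $D=O(\gamma^{-2}\log2n)$. It changes each value $\min\{1,\beta_i\|p_i-c\|\}$ by at most $\gamma$.

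Classify a center $c$ by which of the balls $B(\phi(p_i),j\gamma/\beta_i)$, $1\le j\le\lceil1/\gamma\rceil$, contain $\phi(c)$. Balls lift to halfspaces in $\mathbb R^{D+1}$, so there are at most $(2n/\gamma+1)^{D+1}$ classes. Within a class, each of the $n$ values varies by at most $3\gamma$.

Taking minima over $k$ centers preserves this bound. So the vectors in the lemma have an $\ell_\infty$-cover of radius $3\gamma$ whose size has logarithm $O(k\gamma^{-2}\log(2n)\log(2n/\gamma))$. Dudley's bound, truncated at $\gamma=n^{-1/2}$, gives

$$O\Big(\sqrt n+\sqrt{kn}\,\log(2n)\int_{n^{-1/2}}^1\frac{d\gamma}\gamma\Big).\qquad\square$$

**LEMMA 8.** *Let $F\subseteq\mathbb R^d$ be finite and nonempty, and let $H=\log(2|F|)$. For a large constant $C$, take $N=\lceil CkH\eta^{-2}\rceil$ if $z=2$, and $N=\lceil Ck\sqrt H\eta^{-2}\log^4(kH/\eta)\rceil$ if $z=1$. With probability at least $1/2$, every $K\subseteq F$ with $1\le|K|\le k$ satisfies*

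$$|\mathrm{cost}(S,K)-\mathrm{cost}(Q,K)|\le2\eta\,(\mathrm{cost}(Q,K)+\Phi).$$

*Proof.* For a set $K$ define

$$D_j=\mathrm{dist}(a_j,K),\qquad L_j=(\omega_jD_j^z/\tau)^{1/z},\qquad\Gamma=1+\mathrm{cost}(Q,K)/\Phi.$$

These quantities do not depend on the sample. The permitted error is $2\eta\Gamma\tau N$. The triangle inequality gives $w(Q_j)D_j^z\le2(\mathrm{cost}(Q_j,K)+\Phi_j)$, and hence

$$\sum_jn_jL_j^z\le2\Gamma N.\tag{7}$$

If draw $i$ is the weighting $u$ of cluster $j$, put $X_i=\sum_qu_q(\mathrm{dist}(q,K)^z-D_j^z)$. Every draw has the correct total weight, so the error is $\sum_i(X_i-\mathbf EX_i)$. We will use $|\mathrm{dist}(q,K)-D_j|\le\mathrm{dist}(q,a_j)$ and $\Phi_j/n_j\le\tau$.

*Case $z=2$.* By Cauchy–Schwarz, $|X_i|\le\tau(2L_j+1)$. By (7), the squares of these bounds sum to at most $20\tau^2\Gamma N$. By Hoeffding's inequality, the error exceeds $\eta\Gamma\tau N$ with probability at most $2\exp(-\eta^2N/40)$. A union bound over at most $|F|^k$ sets finishes this case.

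*Case $z=1$.* Now $|X_i|\le\tau$. Let $\lambda$ be the power of two in $[\sqrt H,2\sqrt H)$. Call cluster $j$ *far* from $K$ if $L_j>\lambda$, and *near* otherwise.

By (7), the far clusters have at most $2\Gamma N/\lambda$ draws. Their total error exceeds $\eta\Gamma\tau N$ with probability at most $2\exp(-\eta^2\lambda N/4)$. Since $\eta^2\lambda N\ge CkH$, with probability at least $3/4$ this happens for no $K\subseteq F$.

For the near clusters, fix a set $J$ of clusters and a number $L\in\{1,2,4,\dots,\lambda\}$. Let $n(J)=\sum_{j\in J}n_j$. Let $E(J,L)$ be the largest absolute error of the draws in $J$ over all $K\subseteq F$ with $1\le|K|\le k$ that have $L_j\le L$ for every $j\in J$. If there is no such $K$, let it be zero.

For such $K$, each $X_i$ is a signed sum of at most three terms: up to two terms $u_q\mathrm{dist}(q,K)$, and $\omega_j\mathrm{dist}(a_j,K)$. Each term lies in $[0,2L\tau]$. Once the sample is fixed, each therefore has the form $2L\tau\min\{1,\beta\,\mathrm{dist}(p,K)\}$, with $p$ and $\beta$ independent of $K$. Symmetrization and Lemma 7 give

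$$\mathbf E\,E(J,L)=O\big(\tau L\sqrt{k\,n(J)}\,\log^2N\big).\tag{8}$$

Changing one draw changes $E(J,L)$ by at most $2\tau$, and there are at most $2^k(1+\log\lambda)$ pairs $(J,L)$. By McDiarmid's inequality, with probability at least $3/4$ every $E(J,L)$ exceeds its mean by at most $O(\tau\sqrt{n(J)(k+\log N)})$. On this event all $E(J,L)$ satisfy the bound in (8).

Given $K$, let $J_1$ be the set of clusters with $L_j\le1$. For $L=2,4,\dots,\lambda$, let $J_L$ be the set of clusters with $L/2<L_j\le L$. By (7) and $n(J_1)\le2N$, we have $n(J_L)\le4\Gamma N/L$ for all $L$. The error of the near clusters is thus at most

$$\sum_LE(J_L,L)=O\big(\tau\sqrt{k\lambda\Gamma N}\,\log^2N\big).$$

For large $C$ this is at most $\eta\Gamma\tau N$. Adding the near and far errors proves the lemma. □

**The coreset.**

**THEOREM 9.** *For all $k\ge1$, $0<\epsilon\le1/2$ and $m\ge2/\epsilon$,*

$$W_2(k,\epsilon,m)=O\Big(\frac{km}{\epsilon^2}\log\frac k\epsilon\Big),\qquad W_1(k,\epsilon,m)=O\Big(\frac{k\sqrt m}{\epsilon^2}\log^5\frac{km}\epsilon\Big).$$

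*Moreover, $W_z(k,\epsilon,m)$ is bounded above by (1).*

*Proof.* Let $K^{\rm opt}$ be an optimal solution for $P$. Apply Lemma 8 to $F=T_m(Q)\cup K^{\rm opt}$, for which $H=O(m\log(k/\epsilon))$. This gives the stated sizes. Since $\Phi=O(\mathrm{cost}(Q,K))$, a small enough ratio $\eta/\epsilon$ ensures

$$|\mathrm{cost}(S,K)-\mathrm{cost}(P,K)|\le\tfrac\epsilon8\,\mathrm{cost}(P,K)\qquad(K\subseteq F,\ 1\le|K|\le k).$$

As $T_m(S)\subseteq F$, this proves (W2).

For (W1) we follow [7, Lemma 4]. Partition $S$ by the nearest center of $K^{\rm opt}$, and apply Lemma 2 to each part. We get $K\subseteq T_m(S)$ with $\mathrm{cost}(S,K)\le(1+\epsilon/2)\mathrm{cost}(S,K^{\rm opt})$. Hence

$$\mathrm{cost}(P,K)\le\frac{(1+\epsilon/2)(1+\epsilon/8)}{1-\epsilon/8}\mathrm{OPT}(P,k)\le(1+\epsilon)\mathrm{OPT}(P,k).$$

The same argument shows that a strong coreset of accuracy $\epsilon/8$ is a weak $(k,\epsilon,m)$-coreset. □

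## 6. APPLICATIONS

### 6.1 The Optimal Size

**COROLLARY 10.** *Let $0<\epsilon\le1/2$ and $m\ge2/\epsilon$, and let $\Lambda$ be as in (2).*

*(i) For fixed $\delta>0$ and $k\ge\epsilon^{-\delta}$, we have $W_z(k,\epsilon,m)=\tilde\Theta(k\Lambda^z/\epsilon^2)$.*

*(ii) For $\epsilon^{-2}\log^2(1/\epsilon)\le k\le2^{1/\epsilon}$, we have $W_2(k,\epsilon,\lceil2/\epsilon\rceil)=\Theta(k\log k/\epsilon^3)$.*

*(iii) For $k\ge\epsilon^{-3/2}$, we have $W_1(k,\epsilon,\lceil2/\epsilon\rceil)=\tilde\Theta(k/\epsilon^{5/2})$.*

*(iv) For fixed $\gamma>0$ and all $k\ge4$, the size $W_2(k,\epsilon,m)$ lies between $\Omega(\epsilon^\gamma k\Lambda^2/\epsilon^2)$ and $\tilde O(k\Lambda^2/\epsilon^2)$.*

*Proof.* Parts (i) and (iii) follow from Theorems 5 and 9, where we use the bound (1) if $m>\epsilon^{-2}$.

In the range of (ii), $(\log k)/\epsilon=O(\min\{\sqrt k,\epsilon^{-2}\})$ and $\log(k/\epsilon)=O(\log k)$. So the two theorems agree up to a constant factor.

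For the lower bound in (iv), use Theorem 5 if $k\ge\epsilon^{-\gamma/2}$. Otherwise $k\Lambda^2\le k^{3/2}\le\epsilon^{-3\gamma/4}$, and Theorem 6 suffices. □

### 6.2 Larger Candidate Sets

The streaming algorithm of [7] uses all averages of $m$ *input* points as candidates. These include the centers of every query in Section 4. The conclusion of Lemma 3, and with it Theorem 5, therefore holds for that variant too.

One might also allow every weighted average of coreset points as a candidate. This removes any polynomial advantage over strong coresets.

**COROLLARY 11.** *Fix $\delta>0$ and let $k\ge\epsilon^{-\delta}$. If $T_m(S)$ is replaced by the convex hull of $S$ in Definition 1, then some input requires*

$$\Omega\big(k\epsilon^{-2}\min\{k^{z/(z+2)},\epsilon^{-z}\}\big)$$

*points. The same bound holds for strong coresets that are subsets of the input.*

*Proof.* Use the instance of Theorem 5 with $m=\lceil2/\epsilon^2\rceil$. The proof of Lemma 3 uses only that the candidates lie in the convex hull of $S$ and include $T_m(S)$. A strong coreset satisfies the conclusion of that lemma directly. It also must keep every point of a $k$-point input, which covers the case of large $\epsilon$. □

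For $\epsilon^{-\delta}\le k\le\epsilon^{-(z+2)}$, the last statement removes the logarithmic losses from the lower bounds of [8, 10] for strong coresets supported on the input.
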